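\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rque}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\rightarrow}}
\allowdisplaybreaks

\title{The exact range of stepsizes for the averaged R\'ev\'esz estimator\\ of a regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mokkadem, Pelletier and Slaoui (2009) prove a central limit theorem and a law of the iterated logarithm for the averaged version of R\'ev\'esz's recursive regression estimator, for stepsizes $\g_n$ close to $1/n$. We determine exactly which regularly varying stepsizes may be used. Let $K$ be the kernel, $h_n$ the bandwidth and $d$ the dimension. With the best weights, their central limit theorem holds if and only if $n\g_n\to\infty$ and $\g_nh_n^{-d}\to0$. For $d=1$, $h_n=n^{-1/5}$ and $\g_n=n^{-\alpha}$, this replaces the range $17/20<\alpha<1$ by $1/5<\alpha<1$. When $\g_nh_n^{-d}\to\la>0$, the rate $\sqrt{nh_n^d}$ is kept if and only if $\la\int K^2<2$. Both limit theorems then remain true, with the variance multiplied by $2/(2-\la\int K^2)$. Under additional regularity assumptions, we also show that the limit at the threshold is Gaussian with a logarithmic loss in the rate, and that symmetric stable laws appear beyond it, even when the noise is Gaussian.
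\end{abstract}

\noindent{\bf Key words and phrases:} Regression estimation; Stochastic approximation algorithm; Averaging principle; Law of the iterated logarithm; Stable law.

\section{Introduction}

Stochastic approximation gives regression estimators that can be updated at each new observation without storing the past ones. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\R^d\times\R$, let $f$ be the density of $X$, and set $r(x)=\E(Y|X=x)$. Given a kernel $K$, a bandwidth $(h_n)$, a stepsize $(\g_n)$ and a number $r_0(x)$, the generalized R\'ev\'esz estimator is
\begin{equation}\label{algo}
r_n(x)=r_{n-1}(x)+\g_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big)\big(Y_n-r_{n-1}(x)\big).
\end{equation}
R\'ev\'esz (1973, 1977) takes $\g_n=1/n$, and the convergence rate then depends on the unknown value $f(x)$. To remove this dependence, Mokkadem, Pelletier and Slaoui (2009) apply the averaging principle of Ruppert (1988) and Polyak (1990). They take a larger stepsize, choose positive weights $(q_n)$, and set
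\begin{equation}\label{aver}
\bar r_n(x)=\frac{1}{\sum_{k=1}^nq_k}\sum_{k=1}^nq_kr_k(x).
\end{equation}
For $d=1$, they prove that $\bar r_n(x)$ is asymptotically normal with rate $\sqrt{nh_n}$ and satisfies a compact law of the iterated logarithm (their Theorems 4 and 5). If $(h_n)$ varies regularly with exponent $-a$, the best weights give $1-a$ times the asymptotic variance of the Nadaraya--Watson estimator (their Corollary 1).

These results require a stepsize close to $1/n$. With $-\alpha$ the exponent of $(\g_n)$, the conditions are
\begin{equation}\label{old}
1-\alpha<a<\min\Big\{\frac{4\alpha-3}{2},\frac{\alpha}{3}\Big\},\qquad \frac{n\g_n}{\ln(\sum_{k\le n}\g_k)}\to\infty,
\end{equation}
which force $\alpha>5/6$, and $\alpha>17/20$ when $a=1/5$. Slaoui (2013) studies large and moderate deviations, again with $1-\alpha<a<(4\alpha-3)/2$. Cardot, C\'enac and Zitt (2012) prove a central limit theorem for the analogous estimator of a conditional geometric median; among other conditions, they need $2\alpha-a>1$. Mokkadem and Pelletier (2016) extend the estimator and its averaging to multivariate regressors. (We have seen only the abstract of that paper, and claim no novelty for the passage to $d>1$ in itself.) To our knowledge, the exact range of stepsizes has not been determined, and no limit law is known when the gain $\g_nh_n^{-d}$ in \eqref{algo} does not vanish.

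The first aim of this paper is to find that range. Set $\la=\lim\g_nh_n^{-d}$. We prove the central limit theorem and the law of the iterated logarithm with \eqref{old} replaced by
\[
n\g_n\to\infty,\qquad \la\int K^2<2,
\]
for every $a\in\,]0,1/d[$. The variance is the known one multiplied by $2/(2-\la\int K^2)$, a factor which does not depend on the law of $(X,Y)$. We then prove that the rate is lost when $\la\int K^2\ge2$, and that the optimal variance is lost when $n\g_n$ stays bounded.

The second aim is to describe what replaces the usual Gaussian behaviour when $\la\int K^2\geq 2$. We obtain stable limit laws, whose index $\kappa\in\,]0,2]$ solves $\int(|1-\la K|^\kappa-1)=0$.

Both phenomena have counterparts for recursions with identically distributed coefficients. Mou et al.\ (2020) show that a constant stepsize adds a term to the asymptotic covariance of averaged linear stochastic approximation. Kesten (1973) and Goldie (1991) show that random affine recursions generate power tails; this was applied to stochastic gradient algorithms by G\"urb\"uzbalaban et al.\ (2021) and by Hodgkinson and Mahoney (2021). Stable limits for the partial sums of such recursions are proved by Guivarc'h and Le Page (2008), Buraczewski et al.\ (2010) and Bartkiewicz et al.\ (2011). These limit theorems do not apply to \eqref{aver}, because the law of the coefficients in \eqref{algo} changes with $n$ and the probability of an appreciable update tends to zero. We do use Goldie's tail theorem. We also borrow from Guivarc'h and Le Page the idea of using the characteristic function of a dual recursion as an approximate eigenfunction.

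Section 2 contains the assumptions and the results, and Section 3 an example. The theorems are deduced from a series of lemmas in Section 4, and the lemmas are proved in Section 5.

\section{Assumptions and main results}

We use the following class of sequences, due to Galambos and Seneta (1973).

\begin{defi}
A positive nonrandom sequence $(v_n)$ belongs to $\GS(v^*)$ if $n(1-v_{n-1}/v_n)\to v^*$.
\end{defi}

Such a sequence is regularly varying. Thus $v_n=n^{v^*+o(1)}$; $v_k/v_n\sim(k/n)^{v^*}$ uniformly for $\ep n\le k\le n$; and $\sum_{k\le n}v_k\sim nv_n/(1+v^*)$ if $v^*>-1$. These facts will be used without further mention.

The point $x\in\R^d$ is fixed throughout. Our assumptions are the following.
\begin{description}
\item[(A1)] $K:\R^d\to\R$ is bounded and integrable, and $\int K=1$.
\item[(A2)] $i)$ $(\g_n)\in\GS(-\alpha)$ for some $\alpha\geq0$, and $\g_n\to0$.\\
$ii)$ $(h_n)\in\GS(-a)$ with $a\in\,]0,1/d[$.\\
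$iii)$ The limits $\xi=\lim(n\g_n)^{-1}$ and $\la=\lim\g_nh_n^{-d}$ exist in $[0,\infty]$.
\item[(A3)] $i)$ For $j\in\{0,1,2\}$, $u\mapsto f(u)\E(Y^j|X=u)$ is continuous at $x$. Moreover $f(x)>0$ and $\sigma^2=Var(Y|X=x)>0$.\\
$ii)$ For some $\nu>2$, $u\mapsto f(u)\E(1+|Y|^\nu\,|X=u)$ is bounded.\\
$iii)$ There are $p>0$ and $m\in\R$ such that, as $h\to0$,
\[
h^{-d-p}\,\E\big[K(h^{-1}(x-X))(Y-r(x))\big]\to f(x)m .
\]
\item[(A4)] $(q_n)\in\GS(-q)$ with $q<\min\{1-pa,(1+ad)/2\}$.
\end{description}

\begin{rque}
The assumptions of Theorems 4 and 5 of Mokkadem et al.\ (2009) imply (A1)--(A4), with $d=1$, $\nu=3$, $p=2$, $m$ equal to their $m^{(2)}(x)$, and $\xi=\la=0$. Here $K$ may change sign, so kernels of higher order are allowed. Since $nh_n^d\to\infty$, at most one of $\xi$ and $\la$ is nonzero.
\end{rque}

We set
\[
R=\int K^2,\qquad \V=\frac{\sigma^2R}{f(x)},\qquad \Omega_s=\frac{(1-q)^s}{1-ad+s(ad-q)}\quad(0<s\le2).
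\]
The denominator of $\Omega_s$ is positive by (A4), and $\V$ is the asymptotic variance of the Nadaraya--Watson estimator. For $\la<\infty$ and $s>0$, we also set
\[
\Lambda(s)=\frac1\la\int\big(|1-\la K(z)|^s-1\big)dz\quad\mbox{if }\la>0,\qquad \Lambda(s)=-s\quad\mbox{if }\la=0.
\]
The function $\Lambda$ is finite and convex, and $\Lambda(2)=\la R-2$.

\subsection{Asymptotic behaviour below the threshold}

The leading term of the bias does not depend on $\la$.

\begin{prop}[Bias of $\bar r_n$]\label{P:bias}
Assume (A1)--(A4) and $\xi=0$. Then
\[
\lim_{n\to\infty}h_n^{-p}\big(\E\bar r_n(x)-r(x)\big)=\mathcal B,\qquad\mbox{where }\ \mathcal B=\frac{1-q}{1-q-pa}\,m.
\]
\end{prop}

\begin{theor}[Weak pointwise convergence rate of $\bar r_n$]\label{T:clt}
Assume (A1)--(A4), $\xi=0$ and $\la R<2$. Then
\[
\sqrt{nh_n^d}\,\big(\bar r_n(x)-\E\bar r_n(x)\big)\tod\mathcal N(0,\V_\la),\qquad\mbox{where }\ 
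\V_\la=\frac{2}{2-\la R}\,\frac{(1-q)^2}{1+ad-2q}\,\V.
\]
\end{theor}

\begin{theor}[Strong pointwise convergence rate of $\bar r_n$]\label{T:lil}
Under the same assumptions, the sequence
\[
\left(\sqrt{\frac{nh_n^d}{2\ln\ln n}}\,\big(\bar r_n(x)-\E\bar r_n(x)\big)\right)
\]
is almost surely bounded, with limit set $[-\sqrt{\V_\la},\sqrt{\V_\la}]$.
\end{theor}

Proposition \ref{P:bias} allows us to centre at $r(x)$. If $nh_n^{d+2p}\to c<\infty$, the limit in Theorem \ref{T:clt} becomes $\mathcal N(\sqrt c\,\mathcal B,\V_\la)$. If $nh_n^{d+2p}/\ln\ln n\to c<\infty$, the limit set in Theorem \ref{T:lil} is translated by $\sqrt{c/2}\,\mathcal B$. If $c=\infty$, then $h_n^{-p}(\bar r_n(x)-r(x))\to\mathcal B$, in probability in the first case and almost surely in the second. When $0<\la R<2$, the estimator $r_n(x)$ itself does not converge to $r(x)$ (see Lemma \ref{L:lln}), although its average has the usual rate.

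\subsection{Necessity of the conditions on the stepsize}

\begin{theor}[Behaviour of $\bar r_n$ for the other stepsizes]\label{T:nec}
Assume (A1)--(A4).
\begin{enumerate}
\item If $\la R\in[2,\infty]$, or if $\xi=\infty$, then, for every nonrandom sequence $(t_n)$,
\[
\sqrt{nh_n^d}\,|\bar r_n(x)-t_n|\to\infty\quad\mbox{in probability.}
\]
\item If $0<\xi<\infty$, there is $v>(1-ad)\V$ such that, for all $t\in\R$,
\[
\limsup_{n\to\infty}\Big|\E\exp\Big(it\sqrt{nh_n^d}\,\bar r_n(x)\Big)\Big|\le e^{-vt^2/2}.
\]
\end{enumerate}
\end{theor}

Theorems \ref{T:clt} and \ref{T:nec} cover all the values of $(\xi,\la)$. Since $\Omega_2=1-ad+(q-ad)^2/(1+ad-2q)$, they give the following characterization.

\begin{coro}\label{C:iff}
Assume (A1)--(A4).
\begin{enumerate}
\item There is a nonrandom sequence $(t_n)$ such that $\sqrt{nh_n^d}(\bar r_n(x)-t_n)\tod\mathcal N(0,(1-ad)\V)$ if and only if
\[
q=ad,\qquad n\g_n\to\infty,\qquad \g_nh_n^{-d}\to0.
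\]
\item Let $n\g_n\to\infty$. There is a nonrandom sequence $(t_n)$ such that $\sqrt{nh_n^d}(\bar r_n(x)-t_n)$ is tight if and only if $\la R<2$.
\end{enumerate}
\end{coro}

Note also that, for $q=ad$ and $\xi=0$, the asymptotic variance is smaller than that of the Nadaraya--Watson estimator exactly when $\la R<2ad$.

\subsection{Asymptotic behaviour at and above the threshold}

To identify the limit law when $\la R\ge2$, we need an additional assumption.
\begin{description}
\item[(A5)] $i)$ $K$ is nonnegative, continuous and compactly supported.\\
$ii)$ $\g_n=\la h_n^d$, with $\la R\ge2$ and $\int\ln|1-\la K(z)|dz\in[-\infty,0[$.\\
$iii)$ For some $\delta>0$, the measures $\Gamma_u(dy)=f(u)\PP(Y-r(x)\in dy|X=u)$ satisfy
\[
\int(1+y^2)\,|\Gamma_u-\Gamma_x|(dy)=O(\|u-x\|^\delta)\quad\mbox{as }u\to x.
\]
\end{description}
Condition $iii)$ holds, for instance, if $f$ and $r$ are H\"older continuous at $x$ and $Y-r(X)$ is Gaussian and independent of $X$. Under (A5), $\Lambda$ is strictly convex, negative near $0$, and nonnegative at $2$. It therefore has a unique zero $\kappa\in\,]0,2]$, and $\Lambda'(\kappa)>0$. We have $\kappa=2$ if and only if $\la R=2$.

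Fix a ball containing the support of $K$. Let $A$, $\eta$, $\tau$ be independent, where $A$ is the value of $\la K$ at a uniform point of this ball, $\eta$ has law $\Gamma_x/f(x)$, and $\tau$ is exponential with mean $\bar a=\E A$. Let $U$ and $V$, independent of $(A,\eta,\tau)$, solve
\begin{equation}\label{perp}
U\stackrel{\mathcal D}{=}A\eta+(1-A)U,\qquad V\stackrel{\mathcal D}{=}\tau+(1-A)V.
\end{equation}
By Goldie's theorem, recalled in Section \ref{S:stable}, their laws are unique and the limits
\[
c_U=\lim_{t\to\infty}t^\kappa\PP(|U|>t),\qquad c_V=\lim_{t\to\infty}t^\kappa\PP(|V|>t)
\]
exist in $]0,\infty[$. Set
\[
\Theta=\kappa^2\Lambda'(\kappa)\,c_Uc_V\int_0^\infty\frac{1-\cos v}{v^{1+\kappa}}\,dv\quad\mbox{if }\kappa<2,\qquad
\Theta=\frac{2\sigma^2}{\Lambda'(2)}\quad\mbox{if }\kappa=2.
\]

\begin{theor}[Weak pointwise convergence rate of $\bar r_n$ for large stepsizes]\label{T:stable}
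Assume (A1)--(A5), and set $N_n=f(x)n\g_n=\la f(x)nh_n^d$.
\begin{enumerate}
\item If $\la R=2$, then
\[
\sqrt{\frac{N_n}{\ln N_n}}\,\big(\bar r_n(x)-\E\bar r_n(x)\big)\tod\mathcal N(0,\Theta\,\Omega_2).
\]
\item If $\la R>2$, then $N_n^{1-1/\kappa}(\bar r_n(x)-\E\bar r_n(x))$ converges in distribution to the symmetric stable law with characteristic function $t\mapsto\exp(-\Theta\,\Omega_\kappa|t|^\kappa)$.
\end{enumerate}
\end{theor}

In particular, under (A5), $\bar r_n(x)$ converges in probability to $r(x)$ if and only if $\kappa>1$. For $\kappa=1$, the error $\bar r_n(x)-r(x)$ converges to a Cauchy law without any normalization.

All our results are pointwise. In the cases covered by Theorem \ref{T:nec} but not by Theorem \ref{T:stable}, we do not identify a limit law.

\section{An example}

Take $d=1$, $K(z)=\max\{1-|z|,0\}$ and $h_n=q_n=n^{-1/5}$. Assume (A3) with $p=2$, and (A5)$iii)$. Then $R=2/3$, and for $\la\ge3$ the equation $\Lambda(\kappa)=0$ reads
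\[
1+(\la-1)^{\kappa+1}=\la(\kappa+1).
\]
It has a positive root when $\la<\la^*$, where $\la^*\approx4.59$ solves $(\la-1)\ln(\la-1)=\la$. The table describes $\bar r_n(x)-\E\bar r_n(x)$. Conditions \eqref{old} cover only the part $\alpha>17/20$ of its first line.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Stepsize & Order of magnitude & Limit law\\ \hline
$n^{-\alpha}$, \ $1/5<\alpha<1$ & $n^{-2/5}$ & Gaussian, variance $\frac45\V$\\
$\la n^{-1/5}$, \ $0<\la<3$ & $n^{-2/5}$ & Gaussian, variance $\frac{3}{3-\la}\cdot\frac45\V$\\
$3n^{-1/5}$ & $n^{-2/5}\sqrt{\ln n}$ & Gaussian\\
$\la n^{-1/5}$, \ $3<\la<2+\sqrt2$ & $n^{-\frac45(1-1/\kappa)}$ & stable, $1<\kappa<2$\\
$(2+\sqrt2)n^{-1/5}$ & $1$ & Cauchy\\
$\la n^{-1/5}$, \ $2+\sqrt2<\la<\la^*$ & $n^{\frac45(1/\kappa-1)}$ & stable, $0<\kappa<1$
\end{tabular}
\end{center}

\section{Outlines of the proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line, and $\F_n$ is the $\sigma$-field generated by the first $n$ observations. We write
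\begin{gather*}
\varphi=f(x),\quad b=ad,\quad H_n=h_n^d,\quad \la_n=\frac{\g_n}{H_n},\quad Q_n=\sum_{k\le n}q_k,\quad c_n=\frac{q_n^2}{H_n},\quad \rho_n=\sqrt{nc_n},\\
A_n=\la_nK\Big(\frac{x-X_n}{h_n}\Big),\quad \eta_n=Y_n-r(x),\quad e_n=r_n(x)-r(x),\quad S_n=\sum_{k=1}^nq_ke_k.
\end{gather*}
Then $e_n=(1-A_n)e_{n-1}+A_n\eta_n$ and $\bar r_n(x)-r(x)=S_n/Q_n$. Moreover
\begin{equation}\label{scale}
(\rho_n^2)\in\GS(1+b-2q),\qquad \sum_{k\le n}c_k\sim\frac{\rho_n^2}{1+b-2q},\qquad \frac{\rho_n}{Q_n}\sim\frac{1-q}{\sqrt{nH_n}}.
\end{equation}
Set $\mu_n=\E A_n$. A change of variables and dominated convergence give
\begin{align}
&\mu_n\sim\varphi\g_n,\qquad \E[A_n^2(\eta_n-u)^2]=\varphi R\g_n\la_n\big[\sigma^2+u^2+o(1)(1+u^2)\big],\label{mom1}\\
&\E\big[|A_n|^s(1+|\eta_n|^\nu)\big]=O(\g_n\la_n^{s-1}).\label{mom2}
\end{align}
The $o(1)$ is uniform in $u\in\R$. The bound \eqref{mom2} holds for $s\ge1$, and for all $s>0$ if $K$ has compact support.

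Fix $n_0\geq 3$ such that $0<\mu_n<1$ for $n\ge n_0$. For such $n$, set $m_n=\E(A_n\eta_n)/\mu_n$, so that $m_n=(m+o(1))h_n^p$. With $D_n=e_n-\E(e_n|\F_{n-1})$, we have
\begin{equation}\label{rec}
e_n=(1-\mu_n)e_{n-1}+\mu_nm_n+D_n.
\end{equation}
If $\la<\infty$, it also follows from \eqref{mom1} that
\begin{equation}\label{square}
\E(e_n^2|\F_{n-1})-e_{n-1}^2=\varphi\g_n\big[\la R\sigma^2-(2-\la R)e_{n-1}^2+o(1)(1+e_{n-1}^2)\big],
\end{equation}
where the $o(1)$ is bounded by a nonrandom sequence tending to zero.

We shall use the following three lemmas repeatedly.

\begin{lemma}\label{L:smooth}
Let $\theta_n\in\,]0,1[$ with $n\theta_n\to\infty$, and let $(v_n)\in\GS(v^*)$. Let $(x_n)$ and $(y_n)$ be sequences in a normed space such that $y_n=(1-\theta_n)y_{n-1}+\theta_nx_n$ for large $n$. If
\begin{equation}\label{equi}
\|x_n\|=O(v_n)\quad\mbox{and}\quad\lim_{\ep\to0}\limsup_{n\to\infty}\ v_n^{-1}\max_{(1-\ep)n\le k\le n}\|x_k-x_n\|=0,
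\end{equation}
then $\|y_n-x_n\|=o(v_n)$.
\end{lemma}

\begin{lemma}\label{L:w}
Assume $\xi=0$, and set $\ep_k=\sup_{j\ge k}\{|\mu_j/(\varphi\g_j)-1|+(j\g_j)^{-1}\}$, which tends to zero. For $k\ge n_0$, the series
\[
w_k=\sum_{j\ge k}q_j\prod_{i=k+1}^j(1-\mu_i)
\]
converges, and $w_k=q_k(\varphi\g_k)^{-1}(1+O(\ep_k))$.
\end{lemma}

\begin{lemma}\label{L:mom}
Assume $\la<\infty$, and let $s\in\,]0,\nu]$ satisfy $\Lambda(s)<0$. If $s<1$, assume also (A5). Then $\sup_n\E|e_n|^s<\infty$.
\end{lemma}

Sums of the type $w_k$ go back to Polyak and Juditsky (1992). When $\xi=0$, we set, for $n\geq n_0$,
\[
\theta_n=q_n/w_n\in\,]0,1[,\qquad G_n=S_{n-1}+w_ne_n.
\]
Then $\theta_n\sim\varphi\g_n$, and the definition of $w_n$ gives, for $n>n_0$,
\begin{equation}\label{wrel}
(1-\theta_{n-1})w_{n-1}=(1-\mu_n)w_n.
\end{equation}
Together with \eqref{rec}, this yields the two identities
\begin{equation}\label{key}
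G_n-G_{n-1}=w_n(\mu_nm_n+D_n),\qquad S_n=(1-\theta_n)S_{n-1}+\theta_nG_n.
\end{equation}
Thus $M_n=G_n-\E G_n$ is a martingale, and $S_n-\E S_n$ is a moving average of it. The increment $D_n$ contains the term $-(A_n-\mu_n)e_{n-1}$. Mokkadem et al.\ (2009) treat the corresponding term as a remainder. We keep it in the martingale, since it contributes to the limit when $\la>0$.

\subsection{Proof of Proposition \ref{P:bias} and of Theorems \ref{T:clt} and \ref{T:lil}}

By \eqref{rec}, $\E e_n=(1-\mu_n)\E e_{n-1}+\mu_nm_n$. Lemma \ref{L:smooth} with $v_n=h_n^p$ gives $\E e_n=(m+o(1))h_n^p$. Since $q+pa<1$, Proposition \ref{P:bias} follows by summation.

The two theorems rest on the following lemmas.

\begin{lemma}\label{L:lln}
If $\xi=0$ and $\la R<2$, then
\[
\frac{\sum_{k\le n}c_ke_{k-1}^2}{\sum_{k\le n}c_k}\to\frac{\la R\sigma^2}{2-\la R}\quad a.s.
\]
\end{lemma}

\begin{lemma}\label{L:mart}
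Let $(M_n)$ be a centred martingale in $L^s$, where $s\in\,]2,4]$. Assume that $\langle M\rangle_n/\rho_n^2\to\varsigma^2$ a.s.\ for a constant $\varsigma>0$, and that $\sum\rho_n^{-s}\E|M_n-M_{n-1}|^s<\infty$. Then $M_n/\rho_n\tod\mathcal N(0,\varsigma^2)$. Moreover, with $v_n=\rho_n\sqrt{2\ln\ln n}$, almost surely $(M_n)$ satisfies \eqref{equi} and $(M_n/v_n)$ has limit set $[-\varsigma,\varsigma]$.
\end{lemma}

We apply Lemma \ref{L:mart} to $M_n=G_n-\E G_n$. Since $\mu_k^2=o(\g_k\la_k)$, \eqref{mom1} and Lemma \ref{L:w} give
\begin{equation}\label{bracket}
w_k^2\,\E(D_k^2|\F_{k-1})=\frac R\varphi\,c_k\big[\sigma^2+e_{k-1}^2+o(1)(1+e_{k-1}^2)\big].
\end{equation}
By Lemma \ref{L:lln} and \eqref{scale},
\[
\frac{\langle M\rangle_n}{\rho_n^2}\to\frac{2}{2-\la R}\,\frac{\V}{1+b-2q}=\frac{\V_\la}{(1-q)^2}\quad a.s.
\]
As $\Lambda(2)<0$, we can choose $s\in\,]2,\min\{\nu,4\}]$ with $\Lambda(s)<0$. By \eqref{mom2} and Lemma \ref{L:mom}, $\E|D_k|^s=O(\g_k\la_k^{s-1})$. Hence
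\[
\rho_k^{-s}\,\E|w_kD_k|^s=O\big(k^{-1}(kH_k)^{1-s/2}\big),
\]
which is summable. So Lemma \ref{L:mart} applies.

It remains to pass from $M_n$ to $S_n-\E S_n$. By \eqref{key},
\[
S_n-\E S_n=(1-\theta_n)(S_{n-1}-\E S_{n-1})+\theta_nM_n .
\]
By \eqref{bracket} and Lemma \ref{L:mom}, $\E(M_n-M_k)^2\le C\sum_{k<j\le n}c_j$. Lemma \ref{L:smooth}, applied in $L^2$ with $v_n=\rho_n$, gives $\|S_n-\E S_n-M_n\|_2=o(\rho_n)$. Applied to each trajectory with $v_n=\rho_n\sqrt{2\ln\ln n}$, it gives $S_n-\E S_n-M_n=o(v_n)$ a.s. In view of \eqref{scale}, Theorems \ref{T:clt} and \ref{T:lil} follow.

\subsection{Proof of Theorem \ref{T:nec}}

\paragraph{Proof of Part 1.}
For $1\le k\le n$, set
\[
V_k=V_{k,n}=\sum_{j=k}^nq_j\prod_{i=k+1}^j(1-A_i).
\]
This variable depends only on $X_{k+1},\ldots,X_n$, and
\begin{equation}\label{back}
V_{k-1}=q_{k-1}+(1-A_k)V_k,\qquad S_n=(1-A_1)V_1e_0+\sum_{k=1}^nA_kV_k\eta_k.
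\end{equation}
Given the sequence $(X_j)$, $S_n$ is therefore a sum of independent variables.

Write $\mathcal Q(Z,l)=\sup_y\PP(y\le Z\le y+l)$. The Kolmogorov--Rogozin inequality (see Petrov (1995), Chapter 2) states that, for independent variables $Z_k$ and numbers $0<l_k\le l$,
\[
\mathcal Q\Big(\sum_kZ_k,l\Big)\le Cl\Big(\sum_kl_k^2\big[1-\mathcal Q(Z_k,l_k)\big]\Big)^{-1/2},
\]
where $C$ is an absolute constant.

For $u$ near $x$, the law of $Y$ given $X=u$ has variance at least $\sigma^2/2$ and a bounded moment of order $\nu$. If it gives mass at least $1-\ep$ to an interval of length $\ep$, then H\"older's inequality, applied to the difference of two independent copies, bounds its variance by $\ep^2+C\ep^{1-2/\nu}$. So there is $\ep_0>0$ such that all these laws give mass at most $1-\ep_0$ to every interval of length $\ep_0$.

Choose a bounded set $E\subset\R^d$ of positive measure on which $|K|$ is bounded away from zero, and let $I_k$ be the indicator of $\{(x-X_k)/h_k\in E\}$. Then $\E I_k\sim\varphi|E|H_k$. For $k$ at least some $k_0$, $I_k=1$ implies that $X_k$ lies in the above neighbourhood of $x$. Apply the inequality conditionally on $(X_j)$ to the terms with $k\ge k_0$ and $I_kV_k\ne0$, taking $l=\rho_n$ and $l_k=\min\{\rho_n,\ep_0|A_kV_k|\}$. Adding the other independent terms cannot increase $\mathcal Q$, so
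\[
\mathcal Q(S_n,\rho_n)\le\E\min\{1,C\,\Xi_n^{-1/2}\},\qquad\mbox{where }\ \Xi_n=\sum_{k=k_0}^nI_k\min\Big\{1,\frac{\la_k^2V_k^2}{\rho_n^2}\Big\}.
\]

\begin{lemma}\label{L:Xi}
If $\la R\in[2,\infty]$ or $\xi=\infty$, then $\Xi_n\to\infty$ in probability.
\end{lemma}

It follows that $\mathcal Q(S_n,L\rho_n)\to0$ for every $L>0$. By \eqref{scale}, this is Part 1.

\paragraph{Proof of Part 2.}
Here $\la=0$ and $k\mu_k\to\beta=\varphi/\xi\in\,]0,\infty[$. Since $\sum\g_k=\infty$, taking expectations in \eqref{square} gives $\E e_k^2\to0$. Fix $\ep\in\,]0,1[$ and set $l=\lfloor\ep n\rfloor$. By \eqref{rec},
\begin{equation}\label{tail}
S_n-\E(S_n|\F_l)=\sum_{k=l+1}^n(\E V_k)\,(A_k\eta_k-\mu_km_k)-\sum_{k=l+1}^n(\E V_k)\,(A_k-\mu_k)e_{k-1}.
\end{equation}
Uniformly for $l<k\le j\le n$, we have $\prod_{i=k+1}^j(1-\mu_i)\sim(k/j)^\beta$. Therefore, uniformly in $k$,
\[
\frac{n\mu_k\,\E V_k}{Q_n}=\omega(k/n)+o(1),\qquad\mbox{where }\ \omega(u)=(1-q)\beta u^{\beta-1}\int_u^1y^{-q-\beta}dy.
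\]
Multiply \eqref{tail} by $\sqrt{nH_n}/Q_n$. The second sum has orthogonal terms, and its variance becomes $O(\max_{k\ge l}\E e_k^2)=o(1)$. The first sum is independent of $\F_l$ and has independent terms. By \eqref{mom1}, its variance tends to $v_\ep=\V\int_\ep^1\omega^2(u)u^bdu$. By \eqref{mom2}, the sum of the absolute moments of order $\nu$ of its terms is $O((nH_n)^{1-\nu/2})$. Lyapounov's theorem then gives the inequality of Part 2 with $v=v_\ep$.

By Fubini's theorem, $\int_0^1\omega=1$. The Cauchy--Schwarz inequality gives $\int_0^1\omega^2(u)u^bdu\ge1-b$. Equality would force $\omega(u)=(1-b)u^{-b}$, whereas $\omega$ is continuous and $\omega(1)=0$. Hence $v_\ep>(1-b)\V$ for small $\ep$.

\subsection{Proof of Theorem \ref{T:stable}}\label{S:stable}

We use the following case of Theorem 4.1 of Goldie (1991). Let $(\mathsf M,\mathsf Q)$ be a random pair such that $\mathsf M$ is bounded, $\PP(\mathsf M<0)>0$, $\E|\mathsf M|^\kappa=1$, $\E|\mathsf Q|^\kappa<\infty$, and the law of $\ln|\mathsf M|$ given $\mathsf M\ne0$ is nonarithmetic. Then the equation $W\stackrel{\mathcal D}{=}\mathsf Q+\mathsf MW$, with $W$ independent of $(\mathsf M,\mathsf Q)$, has a unique solution in law. As $t\to\infty$, both $t^\kappa\PP(W>t)$ and $t^\kappa\PP(W<-t)$ tend to $c_W/2$, where
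\begin{equation}\label{goldie}
c_W=\frac{\E\big(|\mathsf Q+\mathsf MW|^\kappa-|\mathsf MW|^\kappa\big)}{\kappa\,\E\big(|\mathsf M|^\kappa\ln|\mathsf M|\big)}<\infty.
\end{equation}
Finally, $c_W>0$ unless $\mathsf Q=(1-\mathsf M)y$ a.s.\ for some constant $y$.

This applies to both equations in \eqref{perp}, with $\mathsf M=1-A$. Indeed $\E|1-A|^s=1+\bar a\Lambda(s)$, the kernel is continuous, and $\la\|K\|_\infty\ge\la R\ge2$. Neither $A\eta$ nor $\tau$ is a constant multiple of $A$. The denominator in \eqref{goldie} equals $\kappa\bar a\Lambda'(\kappa)$.

Set $\psi(z)=\E e^{izV}$. For $y>0$ and $u\in\R$, set
\[
J_y(u)=\bar a^{-1}\,\E\big[e^{iy(1-A)uV}\big(e^{iyA\eta V}-1\big)\big].
\]
For $0<y\le1/2$, set $\ell(y)=y^\kappa$ if $\kappa<2$, and $\ell(y)=y^2\ln(1/y)$ if $\kappa=2$.

\begin{lemma}\label{L:J}
We have $\sup_u|J_y(u)|\le C\ell(y)$. As $y\to0$, $J_y(u)/\ell(y)\to-\Delta(u)$ locally uniformly in $u$, where $\Delta$ is bounded and continuous and $\E\Delta(U)=\Theta$.
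\end{lemma}

Set $B_n=Q_nN_n^{1/\kappa-1}$ if $\kappa<2$, and $B_n=Q_n\sqrt{(\ln N_n)/N_n}$ if $\kappa=2$. We must find the limit law of $(S_n-\E S_n)/B_n$. Fix $t>0$; negative values follow by conjugation. For $n_0\le k\le n$, set
\[
y_k=tw_k/B_n,\qquad \pi_k=\mu_k\ell(y_k),
\]
where the dependence on $n$ is omitted. We have $w_k=k^{b-q+o(1)}$ and $B_n=n^{B^*+o(1)}$, with $B^*=b-q+(1-b)/\kappa>\max\{0,b-q\}$. Hence $\max_ky_k\to0$ and $\max_k\pi_k\to0$. By Lemma \ref{L:w},
\[
\sum_{k=n_0}^n\mu_kw_k^\kappa\sim\Omega_\kappa Q_n^\kappa N_n^{1-\kappa}.
\]
When $\kappa=2$, we also have $\ln(1/y_k)=O(\ln N_n)$ uniformly in $k\le n$, and $\ln(1/y_k)\sim\frac12\ln N_n$ uniformly for $\ep n\le k\le n$. Consequently
\begin{equation}\label{mass}
\sum_{k=n_0+1}^n\pi_k\to\Omega_\kappa t^\kappa\quad\mbox{if }\kappa<2,\qquad \sum_{k=n_0+1}^n\pi_k\to\frac{\Omega_2t^2}{2}\quad\mbox{if }\kappa=2.
\end{equation}

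Let $\chi=1$ if $\kappa>1$ and $\chi=0$ otherwise, and define
\[
Z_k=\exp\big(it(S_{k-1}-\chi\E G_k)/B_n\big),\qquad F_k=Z_k\,\psi(y_ke_k).
\]
The variable $Z_k$ is $\F_{k-1}$-measurable. The factor $\psi(y_ke_k)$ accounts for the influence of $e_k$ on the remaining terms of the sum.

\begin{lemma}\label{L:step}
There is $\ep>0$ such that, for every $s\in\,]\max\{\chi,\kappa/2\},\kappa[$, uniformly for $n$ large and $n_0<k\le n$,
\[
\E F_k-\E F_{k-1}=\mu_k\E\big[Z_kJ_{y_k}(e_{k-1})\big]+O\big(\g_kk^{-\ep}y_k^s\big).
\]
\end{lemma}

\begin{lemma}\label{L:erg}
As $n\to\infty$,
\[
\max_{j\le n}\Big|\sum_{k=n_0+1}^j\pi_k\E\big[Z_k(\Delta(e_{k-1})-\Theta)\big]\Big|\to0.
\]
\end{lemma}

The sum over $k\le n$ of the error terms in Lemma \ref{L:step} is at most
\[
n^{o(1)}\max\big\{n^{-sB^*},\,n^{(1-b)(1-s/\kappa)-\ep}\big\},
\]
which tends to zero if $s$ is close enough to $\kappa$. By Lemma \ref{L:mom}, the sequence $(e_k)$ is tight. Therefore $\max_{j\le n}|\E F_j-\E Z_j|\to0$, and Lemma \ref{L:J} gives
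\[
\max_{k\le n}\E\big|J_{y_k}(e_{k-1})/\ell(y_k)+\Delta(e_{k-1})\big|\to0.
\]
Also $\E Z_{n_0}\to1$. Summing the relation of Lemma \ref{L:step} and using Lemma \ref{L:erg}, we obtain, uniformly in $j\le n$,
\[
\E Z_j=1-\Theta\sum_{k=n_0+1}^j\pi_k\E Z_k+o(1).
\]
Since $\max_k\pi_k\to0$, the sequence $j\mapsto\exp(-\Theta\sum_{k=n_0+1}^j\pi_k)$ satisfies the same relation. The discrete Gronwall inequality gives
\begin{equation}\label{cf}
\E Z_n=\exp\Big(-\Theta\sum_{k=n_0+1}^n\pi_k\Big)+o(1).
\end{equation}
Finally, $(S_n-\E S_n)-(S_{n-1}-\chi\E G_n)$ equals $q_ne_n+(w_n-q_n)\E e_n$ if $\chi=1$, and $q_ne_n-\E S_n$ if $\chi=0$. We have $q_n\le w_n=o(B_n)$ and $\E e_n\to0$. If $\chi=0$, we also have $\E S_n=o(Q_n)=o(B_n)$. In both cases the difference is $o(B_n)$ in probability. Theorem \ref{T:stable} follows from \eqref{mass} and \eqref{cf}.

\section{Proof of Lemmas}

We shall use Chow's strong law (Hall and Heyde (1980), Theorem 2.18) in the following form. If $(\zeta_k)$ are martingale differences, if $(v_k)$ is positive and eventually increases to infinity, and if $\sum\E|\zeta_k/v_k|^{s'}<\infty$ for some $s'\in[1,2]$, then $\sum_{k\le n}\zeta_k=o(v_n)$ a.s.

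\subsection{Proof of Lemma \ref{L:smooth}}

For large $n$, $(1-\theta_n)v_{n-1}\le(1-\theta_n/2)v_n$. Thus
\[
\|y_n\|/v_n\le(1-\theta_n/2)\|y_{n-1}\|/v_{n-1}+C\theta_n,
\]
and $\|y_n\|=O(v_n)$ by induction. Set $l=\lfloor(1-\ep)n\rfloor$. Then $y_n$ is a convex combination of $y_l,x_{l+1},\ldots,x_n$, in which the coefficient of $y_l$ is $\prod_{k=l+1}^n(1-\theta_k)=o(1)$. Hence $\|y_n-x_n\|\le o(v_n)+\max_{l<k\le n}\|x_k-x_n\|$, and it remains to let $\ep\to0$.

\subsection{Proof of Lemma \ref{L:w}}

Set $v_j=q_j/(\varphi\g_j)$. Then
\[
v_j-(1-\mu_{j+1})v_{j+1}=v_{j+1}\big(\mu_{j+1}+O(1/j)\big)=q_j(1+O(\ep_j)).
\]
Multiply by $\prod_{i=k+1}^j(1-\mu_i)$ and sum over $j\ge k$. Since $i\mu_i\to\infty$, this product decreases faster than any power of $j$. The series therefore converge, and the left-hand side telescopes. We get $v_k=w_k(1+O(\ep_k))$.

\subsection{Proof of Lemma \ref{L:mom}}

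On bounded sets, $\big||1-y|^s-1\big|\le C|y|$. By dominated convergence,
\[
\E|1-A_n|^s=1+\varphi\g_n(\Lambda(s)+o(1))\le1-c\g_n
\]
for large $n$. If $s\le1$, subadditivity and \eqref{mom2} give
\begin{equation}\label{drift}
\E|e_n|^s\le(1-c\g_n)\E|e_{n-1}|^s+C\g_n.
\end{equation}
If $s>1$, we use $|u+v|^s\le|u|^s+C(|u|^{s-1}|v|+|v|^s)$. Since the $A_n$ are uniformly bounded, \eqref{mom2} gives
\[
\E(|e_n|^s|\F_{n-1})\le(1-c\g_n)|e_{n-1}|^s+C\g_n(1+|e_{n-1}|^{s-1}),
\]
and \eqref{drift} follows with other constants. Each $\E|e_n|^s$ is finite, so the lemma follows by induction.

\subsection{Proof of Lemma \ref{L:lln}}

Choose $s\in\,]2,\min\{\nu,4\}]$ with $\Lambda(s)<0$, and set $\zeta_k=e_k^2-\E(e_k^2|\F_{k-1})$. We have $|e_k^2-e_{k-1}^2|\le C|A_k|(\eta_k^2+e_{k-1}^2)$. By \eqref{mom2} and Lemma \ref{L:mom},
\[
\E\Big|\frac{c_k\zeta_k}{\g_k\rho_k^2}\Big|^{s/2}\le C\,\frac{\g_k\la_k^{s/2-1}}{(k\g_k)^{s/2}}=Ck^{-1}(kH_k)^{1-s/2}.
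\]
Chow's law gives $\sum_{k\le n}c_k\zeta_k/\g_k=o(\rho_n^2)$ a.s.

Multiply \eqref{square}, at rank $k$, by $c_k/(\varphi\g_k)$ and sum by parts. Since $\xi=0$, we have $c_k/\g_k-c_{k-1}/\g_{k-1}=o(c_k)$. With $T_n=\sum_{k\le n}c_ke_{k-1}^2$, we obtain
\begin{equation}\label{energy}
\frac{c_ne_n^2}{\varphi\g_n}+(2-\la R)T_n=\la R\sigma^2\sum_{k\le n}c_k+o(\rho_n^2+T_n)\quad a.s.
\end{equation}
If $\la=0$, this proves the lemma, because the first term is nonnegative.

If $\la>0$, then $(k\g_k)\in\GS(1-b)$, so that $\sum\g_k(k\g_k)^{-s/2}<\infty$. Moreover
\[
\E\big||e_k|^s-|e_{k-1}|^s\big|\le C\,\E\big[|A_k|(|\eta_k|^s+|e_{k-1}|^s)\big]=O(\g_k).
\]
Hence $\sum(k\g_k)^{-s/2}(|e_k|^s-|e_{k-1}|^s)$ converges a.s., and Kronecker's lemma gives $e_n^2=o(n\g_n)$ a.s. The first term of \eqref{energy} is thus $o(\rho_n^2)$, and the lemma follows.

\subsection{Proof of Lemma \ref{L:mart}}

The argument is classical. Write $\delta_k$ for the increments of the martingale, its initial value being counted as the first one. Chow's law, applied to $\delta_k^2-\E(\delta_k^2|\F_{k-1})$, gives $\sum_{k\le n}\delta_k^2\sim\varsigma^2\rho_n^2$ a.s.

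By the Skorokhod representation (Hall and Heyde (1980), Theorem A.1), we may assume that $M_n=W(T_n)$, where $W$ is a Brownian motion and $T_n=\sum_{k\le n}\tau_k$ with $\tau_k\ge0$. Here $(M_k,\tau_k)$ is adapted to a filtration $(\mathcal G_k)$, $\E(\tau_k-\delta_k^2|\mathcal G_{k-1})=0$, and $\E\tau_k^{s/2}\le C\E|\delta_k|^s$. A second application of Chow's law gives $T_n\sim\varsigma^2\rho_n^2$ a.s. The central limit theorem follows from the scaling and the continuity of $W$.

By Strassen's (1964) theorem, almost surely the functions $u\mapsto W(Tu)/\sqrt{2T\ln\ln T}$ on $[0,1]$ are bounded and equicontinuous as $T\to\infty$, and their values at $u=1$ have limit set $[-1,1]$. Almost surely, $\sqrt{2T_n\ln\ln T_n}\sim\varsigma v_n$, and $T_k/T_n-(k/n)^{1+b-2q}\to0$ uniformly for $n/2\le k\le n$. This gives \eqref{equi}. Since $T_{n-1}/T_n\to1$, equicontinuity also shows that the limit set is unchanged when $T$ is restricted to the sequence $(T_n)$.

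\subsection{Proof of Lemma \ref{L:Xi}}

\paragraph{The case $\xi=\infty$.}
Here $\la=0$, so $|A_i|\le1/2$ for large $i$. For each fixed $k$ large enough,
\[
V_{k,n}\ge(Q_n-Q_{k-1})\exp\Big(-2\sum_{i\le n}|A_i|\Big).
\]
We have $\E\sum_{i\le n}|A_i|=o(\ln n)$, whereas $Q_n/\rho_n$ grows like a positive power of $n$. So $V_{k,n}/\rho_n\to\infty$ in probability. The $I_k$ are independent and $\sum\E I_k=\infty$, so that $\sum I_k=\infty$ a.s. The conclusion follows.

\paragraph{Reduction of the case $\la R\ge2$.}
Now $\xi=0$. Set $\hat V_k=\varphi\g_kV_k/q_k$. We shall prove that, for every $L>0$, there is $T<\infty$ such that
\begin{equation}\label{claim}
\PP\Big(\frac1n\sum_{n/2<k\le n}\min\{\hat V_k^2,T\}\ge L\Big)\to1.
\end{equation}
This is enough. Indeed, for $n/2<k\le n$ we have $\la_k^2V_k^2/\rho_n^2\ge c\hat V_k^2/(nH_n)$, so that, for large $n$,
\[
\Xi_n\ge\frac{c}{nH_n}\sum_{n/2<k\le n}I_k\min\{\hat V_k^2,T\}.
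\]
The variables $(I_k-\E I_k)\min\{\hat V_k^2,T\}$ are martingale differences in reversed time, so their sum has variance $O(nH_n)$. Replacing $I_k$ by $\E I_k$ thus changes the right-hand side by a term tending to zero in probability. Hence $\PP(\Xi_n\ge cL)\to1$, with $c$ independent of $L$.

\paragraph{Proof of \eqref{claim} when $2\le\la R<\infty$.}
By \eqref{back},
\[
\hat V_{k-1}=\varphi\g_{k-1}+(1-A_k')\hat V_k,\qquad\mbox{where }\ 1-A_k'=(1-A_k)\frac{\g_{k-1}q_k}{\g_kq_{k-1}}.
\]
The variables $A_k'=A_k+O(1/k)$ are uniformly bounded, and
\[
\E A_k'\sim\varphi\g_k,\qquad \E (A_k')^2\sim\la R\varphi\g_k,\qquad \E|A_k'|=O(\g_k).
\]
For a function $g$, set $\mathcal A_kg(v)=(\varphi\g_k)^{-1}[\E g(\varphi\g_{k-1}+(1-A_k')v)-g(v)]$. For $g(v)=(1+v)^2$, the linear terms cancel in the limit, and
\begin{equation}\label{sub}
\mathcal A_kg(v)=2+(\la R-2)v^2+o(1)(1+v^2).
\end{equation}

For $j\ge1$, set $g_j=\min\{g,4^j\}$. The functions $g_j$, $|g_j'|$ and $|vg_j'(v)|$ are bounded by $C4^j$. Treating $|y|\le1/2$ and $|y|>1/2$ separately, we get, for all real $u,v,y$,
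\begin{equation}\label{lip}
|g_j(u+(1-y)v)-g_j(v)|\le C4^j(|u|+|y|).
\end{equation}
Hence $|\mathcal A_kg_j|\le C4^j$. Moreover, there is $C_0$ such that $\mathcal A_kg_j(v)=\mathcal A_kg(v)$ whenever $C_0(1+|v|)\le2^j$. By \eqref{sub}, for $k$ large (depending on $j$) and all $v$,
\[
\mathcal A_kg_j(v)\ge1-C4^j\,\mathbf 1_{\{2^j<C_0(1+|v|)\}}.
\]
Fix an integer $J$ and set $\Phi=\sum_{j=1}^Jg_j$. Summing the geometric series, we find that, for $k$ large and all $v$,
\begin{equation}\label{Phi}
\mathcal A_k\Phi(v)\ge J-C-C\min\{v^2,4^J\},
\end{equation}
where $C$ does not depend on $J$.

The variables $\Phi(\hat V_{k-1})-\Phi(\hat V_k)-\varphi\g_k\mathcal A_k\Phi(\hat V_k)$ are martingale differences in reversed time. By \eqref{lip}, their variances are $O(\g_k)$ for fixed $J$. Since $\Phi$ is bounded and $n\g_n\to\infty$, it follows that
\[
\frac{1}{n\g_n}\sum_{n/2<k\le n}\g_k\mathcal A_k\Phi(\hat V_k)\to0\quad\mbox{in probability.}
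\]
In this range of $k$, $\g_k/\g_n$ is bounded away from zero and infinity. Together with \eqref{Phi}, this gives \eqref{claim}, with $J$ large enough and $T=4^J$.

\paragraph{Proof of \eqref{claim} when $\la=\infty$.}
By dominated convergence,
\[
\E\min\{|A_k|,1\}\le C\g_k\int\min\{|K(z)|,\la_k^{-1}\}dz=o(\g_k).
\]
Fix $J\geq 1$ and set $l=\lceil J/\g_n\rceil$, which is $o(n)$. Call an integer $k\in\,]n/2,n-l]$ quiet if $\sum_{i=k+1}^{k+l}|A_i|\le1/2$. By Markov's inequality, the probability that $k$ is not quiet is at most $2\sum_{i=k+1}^{k+l}\E\min\{|A_i|,1\}$, which tends to zero uniformly in $k$. So, with probability tending to one, at least $n/3$ integers are quiet. Now
\[
V_k=\sum_{j=k}^{k+l-1}q_j\prod_{i=k+1}^j(1-A_i)+V_{k+l}\prod_{i=k+1}^{k+l}(1-A_i).
\]
If $k$ is quiet, all these products lie in $[1/2,2]$. Then $|V_k|+2|V_{k+l}|\ge clq_n$, so that $\max\{|\hat V_k|,|\hat V_{k+l}|\}\ge cJ$, with $c$ independent of $J$. With probability tending to one, at least $n/6$ indices in $]n/2,n]$ therefore satisfy $|\hat V_k|\ge cJ$. Since $J$ is arbitrary, \eqref{claim} follows.

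\subsection{Proof of Lemma \ref{L:J}}

We have $J_y(u)=\bar a^{-1}\E\Psi(u,yV)$, where
\[
\Psi(u,v)=\E\big[e^{i(1-A)uv}(e^{iA\eta v}-1)\big].
\]
The function $\Psi$ is continuous. Since $\eta$ is centred, square integrable and independent of $A$, we have $|\Psi(u,v)|\le C\min\{v^2,1\}$. The tail estimate for $V$ gives $\E\min\{y^2V^2,1\}\le C\ell(y)$, which proves the first assertion.

$\bullet$ Let $\kappa<2$. On each set $\{|v|>\ep\}$, the measure $y^{-\kappa}\PP(yV\in dv)$ converges weakly to $\frac12\kappa c_V|v|^{-1-\kappa}dv$. Moreover $y^{-\kappa}\E(y^2V^2\mathbf 1_{\{|yV|\le\ep\}})\le C\ep^{2-\kappa}$. As $\Psi$ is uniformly continuous on compact sets, the convergence stated in the lemma holds with the bounded continuous function
\[
\Delta(u)=-\frac{\kappa c_V}{2\bar a}\int_\R\frac{\Psi(u,v)}{|v|^{1+\kappa}}\,dv.
\]
The imaginary part of $\Psi$ is odd in $v$, and its real part is $\E[\cos(((1-A)u+A\eta)v)-\cos((1-A)uv)]$. Hence
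\[
\Delta(u)=\frac{\kappa c_V}{\bar a}\,\E\big(|(1-A)u+A\eta|^\kappa-|(1-A)u|^\kappa\big)\int_0^\infty\frac{1-\cos v}{v^{1+\kappa}}\,dv.
\]
Formula \eqref{goldie} for $U$ now gives $\E\Delta(U)=\Theta$.

$\bullet$ Let $\kappa=2$. Then $\E A^2=\bar a\la R=2\bar a$. So $\Psi(u,v)/v^2\to-\bar a\sigma^2$ as $v\to0$, locally uniformly in $u$. For fixed $\ep>0$, we have $\PP(|yV|>\ep)=O(y^2)=o(\ell(y))$ and $\E(y^2V^2\mathbf 1_{\{|yV|\le\ep\}})\sim2c_V\ell(y)$. The convergence thus holds with the constant $\Delta=2\sigma^2c_V$. By \eqref{perp}, $\E V=1$, and \eqref{goldie} gives
\[
c_V=\frac{\E\tau^2+2\,\E\tau\,\E(1-A)\,\E V}{2\bar a\Lambda'(2)}=\frac{2\bar a^2+2\bar a(1-\bar a)}{2\bar a\Lambda'(2)}=\frac1{\Lambda'(2)}.
\]
So $\Delta=\Theta$.

\subsection{Proof of Lemma \ref{L:step}}

\paragraph{Approximation of one step.}
Set $Pg(u)=\E g((1-A)u+A\eta)$ and $\LL g=\bar a^{-1}(Pg-g)$. By (A5)$iii)$, $\mu_k=\varphi\g_k(1+O(h_k^\delta))$ and $m_k=O(h_k^\delta)$.

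Suppose that $|g(u+v(y-u))-g(u)|\le C_g(u)(1+y^2)$ for all $y\in\R$ and $0\le v\le\la\|K\|_\infty$. We have
\[
\E(g(e_k)|e_{k-1}=u)-g(u)=H_k\iint\big[g(u+\la K(z)(y-u))-g(u)\big]\Gamma_{x-h_kz}(dy)\,dz.
\]
With $\Gamma_x$ in place of $\Gamma_{x-h_kz}$, the right-hand side would equal $\varphi\g_k\LL g(u)$. The integrand vanishes when $z$ is outside the support of $K$, so (A5)$iii)$ gives
\begin{equation}\label{gen}
\E(g(e_k)|e_{k-1}=u)-g(u)=\mu_k\LL g(u)+O\big(\g_kh_k^\delta C_g(u)\big).
\end{equation}

Fix $\ep>0$ such that $h_k^\delta+(k\g_k)^{-1}+\g_k^{\kappa/2}=O(k^{-\ep})$. By Lemma \ref{L:w} and \eqref{wrel},
\begin{equation}\label{slow}
\theta_{k-1}-\mu_k=O(\g_kk^{-\ep}),\qquad y_{k-1}/y_k=1+O(\g_kk^{-\ep}).
\end{equation}

\paragraph{Properties of $\psi$.}
Since $\tau$ is exponential, \eqref{perp} gives
\begin{equation}\label{fun}
\E\psi((1-A)z)=(1-i\bar az)\psi(z).
\end{equation}
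In particular $|z\psi(z)|\le1/\bar a$. Set $\psi_1(z)=\psi(z)-1-i\chi z$ and $\psi_2(z)=z(\psi(z)-\chi)$. We claim that these functions are differentiable outside $0$, and that
\begin{equation}\label{reg}
|\psi_j(z)|+|z\psi_j'(z)|\le C|z|^s\qquad(j=1,2,\ z\ne0).
\end{equation}
Note that $\E|V|^s<\infty$. If $\chi=1$, then $\E V=1$ and $|\psi'(z)-i|\le\E|V(e^{izV}-1)|\le C|z|^{s-1}$, which gives \eqref{reg} for $j=1$.

If $\chi=0$, then $s<1$ and $|\psi_1(z)|\le2\E|zV|^s$. Let $\Pi_0=1,\Pi_1,\Pi_2,\ldots$ be the successive products of independent copies of $1-A$. Since $\Lambda(s)<0$, we have $\sum_l\E|\Pi_l|^s<\infty$. Iterating \eqref{perp} gives $\psi(z)=\E\prod_{l\ge0}(1-i\bar az\Pi_l)^{-1}$. The derivative of this product, multiplied by $z$, has modulus at most
\[
\sum_l\min\{1,\bar a|z\Pi_l|\}\le\sum_l|\bar az\Pi_l|^s.
\]
We may thus differentiate under the expectation, and \eqref{reg} again holds for $j=1$.

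In both cases, \eqref{fun} gives $\psi_2(z)=i\bar a^{-1}[\E\psi_1((1-A)z)-\psi_1(z)]$, and \eqref{reg} follows for $j=2$.

\paragraph{Expansion of the increment.}
Write $u=e_{k-1}$, $z=y_ku$, $z'=y_{k-1}u$, $\theta=\theta_{k-1}$ and $\beta_k=\chi y_k\mu_km_k$. Let $\mathcal E$ stand for any term which is $O(\g_kk^{-\ep}y_k^s(1+|u|^s))$. By \eqref{key},
\begin{equation}\label{ratio}
Z_{k-1}=Z_k\,e^{i\beta_k-i\theta z'},
\end{equation}
so that
\begin{equation}\label{incr}
\E(F_k|\F_{k-1})-F_{k-1}=Z_k\Big\{\E(\psi(y_ke_k)|\F_{k-1})-e^{i\beta_k}e^{-i\theta z'}\psi(z')\Big\}.
\end{equation}

We first treat the conditional expectation. By \eqref{fun}, the image under $\LL$ of $u\mapsto\psi(y_ku)$ is $-iz\psi(z)+J_{y_k}(u)$. Apply \eqref{gen} to $u\mapsto\psi_1(y_ku)$, with $C_g(u)=Cy_k^s(1+|u|^s)$. For the linear part of $\psi$, use \eqref{rec} and the fact that $\LL$ maps the identity function to its opposite. This gives
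\begin{equation}\label{first}
\E(\psi(y_ke_k)|\F_{k-1})=(1-i\mu_kz)\psi(z)+\mu_kJ_{y_k}(u)+i\beta_k+\mathcal E.
\end{equation}

We now treat the other term of \eqref{incr}, in three steps. First,
\[
\big|(e^{-i\theta z'}-1+i\theta z')\psi(z')\big|\le C\theta\min\{\theta|z'|,1\}\min\{|z'|,1\}\le C\theta^{1+\min\{s,1\}}|z'|^s,
\]
which is of type $\mathcal E$ because $\min\{s,1\}\geq\kappa/2$. Secondly,
\[
(1-i\theta z')\psi(z')=1+i\chi(1-\theta)z'+\psi_1(z')-i\theta\psi_2(z'),
\]
and the same identity holds with $(\mu_k,z)$ in place of $(\theta,z')$. By \eqref{wrel}, $(1-\theta)z'=(1-\mu_k)z$, so the two linear terms coincide. It then follows from \eqref{slow} and \eqref{reg} that
\[
(1-i\theta z')\psi(z')=(1-i\mu_kz)\psi(z)+\mathcal E.
\]
Thirdly, if $\chi=1$, then $|e^{-i\theta z'}\psi(z')-1|\le C|z|$ and $|\beta_k|\le C\g_kk^{-\ep}y_k$. Since $y_k\le1$ for large $n$,
\[
(e^{i\beta_k}-1)e^{-i\theta z'}\psi(z')=i\beta_k+O(\beta_k^2+|\beta_kz|)=i\beta_k+\mathcal E.
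\]
This is trivially true if $\chi=0$. The three steps give
\begin{equation}\label{second}
e^{i\beta_k}e^{-i\theta z'}\psi(z')=(1-i\mu_kz)\psi(z)+i\beta_k+\mathcal E.
\end{equation}
Insert \eqref{first} and \eqref{second} in \eqref{incr} and take expectations. Since $\sup_k\E|e_k|^s<\infty$ by Lemma \ref{L:mom}, the lemma follows.

\subsection{Proof of Lemma \ref{L:erg}}

Let $\mathcal H$ be the vector space of bounded measurable functions $\phi$ such that
\[
\max_{j\le n}\Big|\sum_{k=n_0+1}^j\pi_k\E[Z_k\phi(e_{k-1})]\Big|\to0.
\]
The sums $\sum_k\pi_k$ are bounded and $(e_k)$ is tight. So $\mathcal H$ is closed under uniformly bounded, locally uniform limits.

Let $g$ be bounded and measurable, with bounded support, and set $\zeta_k=\ell(y_k)Z_k$. By \eqref{gen},
\[
\sum_{k=n_0+1}^j\pi_k\E[Z_k\LL g(e_{k-1})]=\E\sum_{k=n_0+1}^j\zeta_k\big(g(e_k)-g(e_{k-1})\big)+O\Big(\sum_{k=n_0+1}^n\pi_kk^{-\ep}\Big).
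\]
On the event $\{g(e_{k-1})\ne0\}$, \eqref{slow} and \eqref{ratio} give $|\zeta_k-\zeta_{k-1}|\le C\pi_k(k^{-\ep}+y_k)$. After a summation by parts, the right-hand side is therefore bounded in modulus by
\[
C\max_k\ell(y_k)+C\sum_{k=n_0+1}^n\pi_k(k^{-\ep}+y_k).
\]
This tends to zero, because $\max_k y_k\to0$ and $\max_k\pi_k\to0$. Hence $\LL g\in\mathcal H$.

If $g$ is only bounded and measurable, then $\LL(g\mathbf 1_{[-L,L]})\to\LL g$ boundedly and locally uniformly as $L\to\infty$. So again $\LL g\in\mathcal H$. Taking $g=\bar a\sum_{l=0}^{T-1}P^l\Delta$, we find that $P^T\Delta-\Delta\in\mathcal H$ for every integer $T\geq1$.

Finally, run two Markov chains with transition $P$ and the same innovations, one started at $u$ and the other at $U$. The second is stationary. At time $T$, the chains differ by $\Pi_T(u-U)$, and $\Pi_T\to0$ a.s. Since $\Delta$ is bounded and continuous, $P^T\Delta\to\E\Delta(U)=\Theta$ boundedly and locally uniformly. Hence $\Theta-\Delta\in\mathcal H$, which is the lemma.

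\end{document}
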